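# A simpler and faster algorithm for the 2-edge-connectivity augmentation of a depth first search tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Let G be a 2-edge-connected graph with n vertices, m edges and real edge weights, and let T be a depth first search tree of G. Galluccio and Proietti proved that a cheapest set of edges making T 2-edge-connected can be found in O(M·α(M,n)) time and O(M) space, where M = m·α(m,n) and α is the inverse Ackermann function. We give a short, self-contained proof of their theorem, which also lowers the time to O(m·α(m,n)). It needs no set union structure and no amortized analysis. The algorithm evaluates one acyclic system of equations and then scans the tree once.

## 1. Introduction

A network shaped as a spanning tree is disconnected by the failure of any one of its edges. The *2-edge-connectivity augmentation problem* asks for a cheapest set of further edges, taken from a given graph G, that removes this weakness. The problem is NP-hard in general [7]. It is tractable when the tree is a depth first search tree, because every candidate edge then joins a vertex to one of its ancestors.

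This case reduces to a minimum arborescence problem and can be solved in O(m + n log n) time [10]. Its natural linear program is also integral (see [6]). The best running time we know of is due to Galluccio and Proietti [8, Theorem 5.2 of the preprint]: O(M·α(M,n)) time and O(M) space, with M = m·α(m,n).

Their proof runs a dynamic program on two structures of Tarjan [12], both of which rest on the analysis of path compression. The first, the *transmuter*, stores candidate edges with their keys. These keys go out of date as the computation climbs the tree, so a *link–eval forest* recomputes them. The recomputation causes the second factor α.

In this paper we remove both structures and obtain O(m·α(m,n)) time and space, for depth first search trees and arbitrary real weights. The proof has three steps.

1. A greedy rule gives each tree edge a price, and the prices identify an optimal solution.
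2. If the tree paths spanned by the non-tree edges can be assembled from single edges by J concatenations, then all prices can be computed in O(m + J) time.
3. O(m·α(m,n)) concatenations suffice, by an induction that follows the definition of Ackermann's function.

Steps 1 and 3 use known ideas. The rule in Step 1 is an instance of the greedy method of Hoffman, Kolen and Sakarovitch for totally balanced matrices [9]. Censor-Hillel and Dory [4] use the same two passes for this covering problem in a distributed setting. The prices are also the increments of the dynamic program in [8].

Bounds like that of Step 3 go back to Tarjan [12], Yao [14], Chazelle [5], and Alon and Schieber [1]; see also Bodlaender, Tel and Santoro [3] and Thorup [13] on shortcutting trees. Our induction is an off-line form of the recursion in [1]. It replaces their tree partition by the familiar device of choosing a small class of depths modulo k (cf. [2, 13]).

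The simplification comes from Step 2, which we have not found in the literature. As in a transmuter, minima travel from long paths to their subpaths. However, each key is measured at the bottom of its own subpath, so it is computed once and never changes. The same subpaths supply the sums needed to compute the keys. We prove all three steps in full and use none of the cited results.

Section 2 fixes the notation. Section 3 describes the algorithm and proves it correct. Section 4 gives the implementation and the main theorem, and Section 5 concludes.

## 2. Basic definitions

Let G = (V,E) be a 2-edge-connected graph with n ≥ 2 vertices, m ≥ n edges and weights w : E → ℝ. Parallel edges are allowed. For a function g on edges and a set X of edges, g(X) is the sum of g over X. We work on a RAM in which adding, subtracting and comparing weights take unit time.

In a rooted forest, a *vertical path* leads from a vertex, its *bottom*, to a proper ancestor, its *top*. We identify a path with its edge set and call the number of its edges its *length*.

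A rooted spanning tree T of G is a *depth first search tree* (DFS-tree) if the ends of every non-tree edge f are joined in T by a vertical path P_f. We call the non-tree edges *links*, and say that f *covers* the edges of P_f. A *cover* is a set of links that together cover E(T).

After a set X of links is added to T, the bridges are exactly the tree edges that X does not cover. Our task is therefore to find a minimum weight cover, denoted Aug₂(T,G). Since G has no bridge, every tree edge is covered by some link.

Ackermann's function is defined, for i, j ≥ 1, by

$$A(0,j)=2j,\qquad A(i,0)=1,\qquad A(i,j)=A\bigl(i-1,A(i,j-1)\bigr).$$

Induction shows that A(1,j) = 2^j, that A(i,j) > j, and that A is nondecreasing in both arguments. Following Tarjan [11], we set

$$\alpha(m,n)=\min\{\,i\ge 1 : A(i,4\lceil m/n\rceil)>\log_2 n\,\}.$$

## 3. Augmenting DFS-trees by pricing their edges

We assume w ≥ 0 until the proof of Theorem 4.3, where negative weights are handled.

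### 3.1. Description of the algorithm

For a link f and a vertical path P ⊆ P_f, possibly a single edge, let B(f,P) be the set of edges of P_f that lie below P.

**Definition 3.1.** The *price* y(e) of a tree edge e is defined, from the leaves upwards, by

$$y(e)=\min_{f\text{ covers }e}\bigl\{\,w(f)-y(B(f,e))\,\bigr\}. \tag{1}$$

The *selected link* σ(e) is any link attaining this minimum. The *segment* of e is the vertical path S(e) = B(σ(e),e) ∪ {e}.

The algorithm first computes the prices and the selected links. It then sets X = ∅ and scans the tree edges in preorder. Whenever the current edge e lies in no segment taken so far, it takes S(e) and adds σ(e) to X.

### 3.2. Correctness of the algorithm

**Lemma 3.2.** *If w ≥ 0, then X is a minimum weight cover. Given the selected links, the scan takes O(n) time.*

*Proof.* By (1), whenever f covers e we have

$$y(B(f,e))+y(e)\le w(f),\qquad\text{with equality if } f=\sigma(e). \tag{2}$$

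Thus every subpath of P_f starting at its bottom has total price at most w(f). The same holds for the empty set, since w ≥ 0. In particular, all terms in (1) are nonnegative, so y ≥ 0, and also y(P_f) ≤ w(f). Hence every cover Z satisfies

$$w(Z)\ \ge\ \sum_{f\in Z}y(P_f)\ \ge\ y(E(T)).$$

Every tree edge ends up in a segment that was taken, so X is a cover. These segments are disjoint. Indeed, suppose that S(e′) is taken before S(e), and that both contain an edge g. Then e and e′ lie on the path from g to the root, and e′ is the higher one because it comes first in preorder. So e ∈ S(e′), and S(e) would not have been taken.

The segments taken therefore partition E(T). By (2) we have w(σ(e)) = y(S(e)), so w(X) ≤ y(E(T)), and X is optimal.

To take a segment, we walk up from its bottom and flag its edges. Each tree edge is flagged once, which gives the time bound. ∎

## 4. Implementing the algorithm efficiently

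To evaluate (1) quickly, we let the paths P_f share subpaths. A *piece* is a record that stands for a vertical path. Initially there is one piece for each tree edge. If the top of a piece L is the bottom of a piece U, a *join* creates a new piece Q = L∘U for their union, with pointers to its *halves* L and U.

A piece may be used in many joins, and two joins may produce the same path. We use the same letter for a piece and its path.

### 4.1. Computing the prices

**Lemma 4.1.** *Suppose that J joins have been performed, and that each link f has been assigned to a piece standing for P_f. Then all prices and selected links can be computed in O(m + J) time.*

*Proof.* We attach two unknowns to each piece P, a *sum* s(P) and a *key* c(P). The sums obey

$$s(e)=c(e)\quad\text{for a tree edge } e,\qquad s(Q)=s(L)+s(U)\quad\text{for } Q=L\circ U. \tag{3}$$

The key c(P) is the least *offer* made to P, or +∞ if there is none. Offers are made as follows.

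- Each link f offers w(f) to the piece to which it is assigned.
- Each piece Q = L∘U offers c(Q) to L, and offers c(Q) − s(L) to U.

*The system is acyclic.* Place s(P) at the depth of the top of P, and c(P) at the depth of its bottom. List the unknowns by decreasing depth. Within one depth, list first the sums, by increasing length, and then the keys, by decreasing length. For a tree edge e and a piece Q = L∘U, the dependencies are these:

- s(e) uses c(e), which is deeper;
- s(Q) uses s(L), which is deeper, and s(U), which has the same depth and a shorter path;
- c(L) uses c(Q), which has the same depth and a longer path;
- c(U) uses c(Q), which is deeper, and s(L), which is a sum at the same depth.

So each unknown depends only on earlier ones. The system has size O(m + J), and a topological sort lets us evaluate it within that time.

*The solution gives the prices.* Say that a link f *reaches* a piece P if P is obtained from the piece of f by passing to a half zero or more times. In that case put ρ(f,P) = w(f) − y(B(f,P)). We claim that

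$$s(P)=y(P),\qquad c(P)=\min\{\rho(f,P): f\text{ reaches }P\}. \tag{4}$$

By acyclicity, it is enough to check that these values satisfy the system.

A link reaches P exactly when it is assigned to P or reaches a piece of which P is a half. If f is assigned to P, then ρ(f,P) = w(f). If f reaches Q = L∘U, then

$$\rho(f,L)=\rho(f,Q),\qquad \rho(f,U)=\rho(f,Q)-y(L).$$

Taking minima over f shows that the value c(P) in (4) is the least offer made to P.

Repeated splitting breaks the piece of f into the edges of P_f. So f reaches a tree edge e exactly when it covers e. By (1), the value c(e) in (4) is therefore y(e), and (3) holds as well. This proves the claim.

Finally, let the offer of a link carry the name of that link, and let the offers of a piece carry the name on its own least offer. Whenever c(P) is finite, the link so recorded at P attains the minimum in (4). At a tree edge e it serves as σ(e). ∎

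### 4.2. Building the pieces

It remains to obtain the paths P_f with few joins. This step does not involve the weights. We state it for forests with at most n vertices, to allow recursion. We assume that the values min{A(i,j), n} can be looked up in a table, which is built in Section 4.3.

**Lemma 4.2.** *Let i ≥ 0 and j ≥ 1. Let F be a rooted forest with N vertices, 1 ≤ N ≤ n, and with a piece for each edge. Given the ends of q vertical paths of length at most A(i,j), pieces for all these paths can be built by joins in time at most C(i+1)(q + jN), where C is an absolute constant.*

*Proof.* We use induction on i. If i = 0, build from each vertex the upward paths of lengths 2, …, 2j, as far as they exist, with one join each. Every given path is then found by its bottom and its length. This takes O(q + jN) time.

Let i ≥ 1. Paths of length 1 already have pieces. Distribute the others into classes t = 1, …, j, where class t holds the q_t paths whose length ℓ satisfies

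$$A(i,t-1)<\ell\le A(i,t).$$

With an array indexed by length, this takes O(q + N + j) time.

Consider a nonempty class t, and put k = A(i,t−1). Its paths have length greater than k and at most A(i,t) = A(i−1,k). Choose the residue modulo k that is least frequent among the depths of the vertices, and *mark* the vertices whose depth has this residue. At most N/k vertices are marked. Build pieces for the following paths, whenever they exist.

- **(a)** The path from each vertex to its nearest marked proper ancestor. It is either one edge, or one edge joined to the corresponding piece of the parent. Working downwards, we need at most N joins.
- **(b)** The upward paths of lengths 1, …, k from each marked vertex. These need at most k·(N/k) = N joins.

Let F′ be the forest on the marked vertices in which the parent of a vertex is its nearest marked proper ancestor. The pieces (a) include one for each edge of F′. With these as its edge pieces, every join in F′ is also a join in F.

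Each path of class t has more than k edges, so it contains a marked vertex. Cut it at its lowest and highest marked vertices into three parts, and discard any empty ones. The bottom part is of type (a), and the top part is of type (b). The middle part is a vertical path of F′ of length at most A(i−1,k). One recursive call on F′, with parameters (i−1,k), builds all the middle parts. At most two more joins then complete each path.

To locate the cuts, note that their depths follow from the depths of the ends of the path. Traverse F depth first, keeping the ancestors of the current vertex in an array indexed by depth. On reaching the bottom of a path, read its two cut vertices from the array.

Class t thus costs O(q_t + N) time outside the recursive call. By induction, the call costs at most

$$C\,i\,\bigl(q_t+k\cdot N/k\bigr)=C\,i\,(q_t+N).$$

Summing over the classes gives C·i·(q + jN) + O(q + jN), where the hidden constant does not depend on C. For C large enough, this is at most C(i+1)(q + jN). ∎

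### 4.3. Analysis of the algorithm

**Theorem 4.3.** *Let T be a DFS-tree of a 2-edge-connected graph G with n vertices, m edges and arbitrary real edge weights. A minimum weight augmentation Aug₂(T,G) can be found deterministically in O(m·α(m,n)) time and space.*

*Proof.* We first reduce to nonnegative weights. Let R be the set of links of negative weight, and let w⁺ = max{w,0}. If X is an optimal cover for w⁺, then every cover Z satisfies

$$w(Z)\ \ge\ w^+(Z)+w(R)\ \ge\ w^+(X)+w(R)\ =\ w(X\cup R).$$

So X ∪ R is optimal for w, and we may assume w ≥ 0.

Put a = α(m,n) and j = 4⌈m/n⌉ + 1, so that jn = O(m). By the monotonicity of A and the definition of a,

$$A(a+1,j)=A\bigl(a,A(a+1,j-1)\bigr)\ \ge\ 2^{A(a,j-1)}\ >\ n.$$

Tabulate min{A(i,t), n} for t ≤ n and for i = 0, 1, 2, …. For t > n this value is n. By the recurrence for A, each row follows from the previous one in O(n) time. Stop at the first i with A(i,j) ≥ n. Then i ≤ a + 1, so the table costs O(na) time.

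Every path P_f has length less than n, hence at most A(i,j). Lemma 4.2 builds pieces for all of them in O((i+1)(m + jn)) = O(ma) time, and therefore with O(ma) joins. Lemma 4.1 gives the selected links in O(ma) time. Lemma 3.2 turns them into an optimal cover in O(n) time. The space used is bounded by the running time. ∎

With M = m·α(m,n), the time and the space are both O(M). Since α(M,n) ≥ 1, this contains the theorem of Galluccio and Proietti.

## 5. Conclusions

A single family of shared subpaths is enough to augment a DFS-tree optimally. Sums pass from the halves to the whole, keys pass from the whole to the halves, and the depths in the tree keep the two flows from forming a cycle. As a result, the O(m·α(m,n)) bound that [8] obtains for Hamiltonian paths holds for every DFS-tree.

The factor α enters only through the construction of the pieces. We leave open whether the problem with real weights can be solved in O(m) time.

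## References

[1] N. Alon and B. Schieber, Optimal preprocessing for answering on-line product queries, Technical Report 71/87, Tel Aviv University (1987); arXiv:2406.06321.

[2] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *Journal of the ACM*, 41 (1994) 153–180.

[3] H.L. Bodlaender, G. Tel and N. Santoro, Trade-offs in non-reversing diameter, *Nordic Journal of Computing*, 1 (1994) 111–134.

[4] K. Censor-Hillel and M. Dory, Fast distributed approximation for TAP and 2-edge-connectivity, arXiv:1711.03359 (2017).

[5] B. Chazelle, Computing on a free tree via complexity-preserving mappings, *Algorithmica*, 2 (1987) 337–361.

[6] M. Conforti, A. Galluccio and G. Proietti, Edge-connectivity augmentation and network matrices, *Proc. Workshop on Graph-Theoretic Concepts in Computer Science (WG 2004)*, Springer.

[7] G.N. Frederickson and J. JáJá, Approximation algorithms for several graph augmentation problems, *SIAM Journal on Computing*, 10 (1981) 270–283.

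[8] A. Galluccio and G. Proietti, Polynomial time algorithms for 2-edge-connectivity augmentation problems, *Algorithmica*, 36 (2003) 361–374.

[9] A.J. Hoffman, A.W.J. Kolen and M. Sakarovitch, Totally-balanced and greedy matrices, *SIAM Journal on Algebraic and Discrete Methods*, 6 (1985) 721–730.

[10] S. Khuller and R. Thurimella, Approximation algorithms for graph augmentation, *Journal of Algorithms*, 14 (1993) 214–225.

[11] R.E. Tarjan, Efficiency of a good but not linear set union algorithm, *Journal of the ACM*, 22 (1975) 215–225.

[12] R.E. Tarjan, Applications of path compression on balanced trees, *Journal of the ACM*, 26 (1979) 690–715.

[13] M. Thorup, Parallel shortcutting of rooted trees, *Journal of Algorithms*, 23 (1997) 139–159.

[14] A.C. Yao, Space-time tradeoff for answering range queries, *Proc. 14th ACM Symposium on Theory of Computing (STOC 1982)*, 128–136.
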